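# Sequential estimation of the root and the slope of a regression function: when the sample sizes add

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many measurements are saved by estimating the root of a regression function and its slope at the root in one experiment instead of two. The function has one variable and Hölder smoothness $p>1$, its derivative lies between two positive constants, and the noise is Gaussian. We find the exact asymptotics of the minimal sample size over all sequential designs, as the permitted errors and the failure probability tend to zero. Suppose the ratio of the separate sample sizes, root to slope, tends to $\rho\in(0,\infty)$. Then the joint sample size is asymptotic to their sum if and only if $\rho$ is at least a finite threshold $\rho_p$. The threshold equals $1$ for every odd $p\ge3$, exceeds $1$ for every even $p$, and equals $4$ for $p=2$, where we solve the problem for all ratios. For $p>2$ the same law holds for the minimum value and the minimum point of a strongly convex function. In mean square, uniform efficiency for the root excludes the uniform rate $n^{-(p-1)/p}$ for the slope.

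**Key words:** stochastic approximation, sequential design, differentiation kernel, perturbation law, Kolmogorov inequality, Euler spline.

## 1 Introduction

Stochastic approximation begins with the problem of Robbins and Monro [1]. An experimenter chooses points $X_1,X_2,\dots$ in turn, observes
$$Y_i=M(X_i)+\xi_i,$$
and looks for the root $\theta$ of an unknown increasing function $M$. Both the best gain of the recursion and its error depend on the slope $M'(\theta)$, so adaptive procedures estimate the slope as well [2], [3].

Kiefer and Wolfowitz [4] posed the corresponding problem for an extremum. Fabian [5] accelerated their algorithm for smooth functions. Polyak and Tsybakov [6] showed that for smoothness $p$ the best mean square rate is $n^{-(p-1)/p}$.

Granitchine and Portnov [7] use each perturbed measurement twice. From one observation $Y$ at $x+h\zeta$, where $\zeta$ has a law $\psi$, they form the statistics
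$$K_0(\zeta)Y,\qquad h^{-1}K_1(\zeta)Y,$$
which estimate $M(x)$ and $M'(x)$. The limit variances they state for the root and the slope are proportional to $\int K_0^2d\psi$ and $\int K_1^2d\psi$, and they suggest choosing the kernels by these quantities. There is a question that comes before this choice: *does it pay at all to use the same measurements for both purposes?*

In this paper we answer it for Gaussian noise, in the limit of small errors and high confidence. Let $n_0$ and $n_1$ be the minimal sample sizes for the root alone and the slope alone. Let $n_{01}$ be the minimal sample size for both, and suppose $n_0/n_1\to\rho\in(0,\infty)$. We prove that
$$n_{01}\sim n_0+n_1\quad\text{if and only if}\quad \rho\ge\rho_p,$$
where $\rho_2=4$ and $\rho_3=\rho_5=\dots=1$. Above the threshold, no design improves on two separate experiments to first order. Below it, a common perturbation saves a positive fraction of the measurements.

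The conflict between the two aims is known qualitatively [3], [8]. For an extremum, Mokkadem and Pelletier [9] obtained joint limit laws for recursive estimates of its location and size, for a fixed regression function. Belitser, Ghosal and van Zanten [10] attained both optimal rates with one design. Rates cannot settle our question, because $\max(n_0,n_1)$ and $n_0+n_1$ differ by at most a factor of two. For a derivative alone, Lam, Li and Zhang [11] found the best linear estimate under a third-order remainder bound, with a lower bound for nonlinear estimates that matches up to a constant. The uncertainty principle of Cai, Chen and Zhu [12] relates local risks for the minimum and the minimizer of a convex function, and involves no choice of design. We know of no earlier determination of the joint sample size or of the threshold.

Several tools are borrowed. Lemma 1 combines the duality of optimal design, going back to Elfving [13], with Donoho's duality between linear estimates and the modulus of continuity [14]. The connection between optimal differentiation and Kolmogorov's inequality [15] is due to Stechkin [16]. The lower bound uses a change of measure of the kind introduced for sequential designs by Chernoff [17]. The extremal curve for odd $p$ is an exponential Euler spline of Schoenberg [18].

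Sections 2 and 3 reduce the statistical problem to an extremal problem for plane curves. Sections 4 and 5 study that problem. The last section treats mean square errors.

## 2 Differentiation kernels with a common perturbation

Let $p>1$ and $l=\lceil p\rceil-1$. Let $F$ be the class of $f\in C^l(\mathbf R)$ with
$$|f^{(l)}(x)-f^{(l)}(y)|\le|x-y|^{p-l}.$$
Any other Hölder constant reduces to this one by rescaling the observations. We write $\|f\|$ for the supremum norm.

The class $F$ is convex and symmetric. It is preserved by shifts, by reflection, by the scaling $f\mapsto h^pf(\cdot/h)$, and by adding polynomials of degree at most $l$. Taylor's formula and the Arzelà–Ascoli theorem give two facts.

- **(F1)** A sequence in $F$ that is bounded at $l+1$ distinct points has a subsequence converging to a member of $F$, locally uniformly together with $l$ derivatives.
- **(F2)** If $f\in F$ is bounded, then $f',\dots,f^{(l)}$ are bounded in terms of $p$ and $\|f\|$.

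For $a,b>0$, call $(u,v,f,g)$ *admissible* if $u,v\ge0$, the functions $f,g\in F$ are bounded, and
$$f(0)=a,\qquad g'(0)=b,\qquad uf^2+vg^2\le1\ \text{ on }\mathbf R.$$
Thus the plane curve $(f,g)$ stays inside an ellipse. Define
$$N(a,b)=\sup\{u+v:\ (u,v,f,g)\text{ is admissible}\}.\tag{1}$$
Put $\kappa=\max\{g'(0):g\in F,\ \|g\|\le1\}$ and
$$N_0=N_0(a)=a^{-2},\qquad N_1=N_1(b)=(\kappa/b)^{2p/(p-1)}.\tag{2}$$
By scaling, $N_1^{-1/2}$ is the least norm of a function $g\in F$ with $g'(0)=b$. Every admissible quadruple therefore has $u\le N_0$ and $v\le N_1$, and
$$\max(N_0,N_1)\le N\le N_0+N_1,\qquad N(h^pa,h^{p-1}b)=h^{-2p}N(a,b).\tag{3}$$
Multiplying $f$ or $g$ by a number in $(0,1)$ shows that $N$ is nonincreasing in each argument. With the scaling relation, this implies that $N$ is continuous. We also write $c_0=a$, $c_1=b$.

**Lemma 1.** *Let $W>N(a,b)$. There are a probability law $\psi$ with finite support and kernels $K_0,K_1$ such that*
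$$\sup_{f\in F}\Big|\int K_jf\,d\psi-f^{(j)}(0)\Big|+\Big(\frac1W\int K_j^2\,d\psi\Big)^{1/2}\le c_j,\qquad j=0,1.\tag{4}$$

*Proof.* First, there is a finite set $\mathcal Z$ such that
$$\max_{\mathcal Z}\,\big(tf^2+(1-t)g^2\big)\ge1/W$$
for all $t\in[0,1]$ and all $f,g\in F$ with $f(0)=a$, $g'(0)=b$.

Suppose not. Take finite sets increasing to the rationals, and violating triples $(t_k,f_k,g_k)$ with $t_k\to t$. If $t>0$, a subsequence of $f_k$ converges by (F1). If $t=0$, take $f\equiv a$ instead of a limit. Treat $g_k$ in the same way, taking any bounded $g\in F$ with $g'(0)=b$ if $t=1$. We obtain $tf^2+(1-t)g^2\le1/W$ on $\mathbf R$. Hence $N\ge W$, a contradiction.

The vectors in $\mathbf R^{\mathcal Z}$ that dominate some such $tf^2+(1-t)g^2$ form a convex set, by Jensen's inequality. Separate it from the open convex set $\{y:\max y<1/W\}$. The separating functional is nonnegative, so we may normalize it to a probability law $\psi$. Taking $t=1$ and $t=0$, and scaling functions down if necessary, we get
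$$\int f^2d\psi\ge1/W\quad\text{whenever } f\in F,\ f^{(j)}(0)\ge c_j,\qquad j=0,1.\tag{5}$$

Fix $j$. By (5), the convex set $\{(f,f^{(j)}(0)):f\in F\}$ in $L_2(\psi)\times\mathbf R$ misses the open convex set $\{(y,c):\|y\|_\psi<W^{-1/2},\ c>c_j\}$. Separation gives $(K,\tau)\ne0$ with $\tau\ge0$ and
$$\tau f^{(j)}(0)-\int Kf\,d\psi\le\tau c_j-W^{-1/2}\|K\|_\psi,\qquad f\in F.$$
Taking $f=0$ shows that $\tau>0$. Since $F$ is symmetric, $K_j=K/\tau$ satisfies (4). ∎

Since $F$ contains all polynomials of degree at most $l$, these kernels satisfy the moment conditions of [7].

We use $\psi$ through fixed frequencies. A *series* $(x,h,\lambda)$ consists of $\lceil2\sigma^2\lambda Wh^{-2p}\psi(z)\rceil$ measurements at $x+hz$ for each $z$ in the support of $\psi$. Let $\bar Y_z$ be their means, and put
$$Z_j=h^{-j}\sum_z\psi(z)K_j(z)\bar Y_z.$$
Let $M\in F$, and let the errors be independent $\mathcal N(0,\sigma^2)$ variables. Apply (4) to $f=h^{-p}M(x+h\,\cdot)$. The variance of $Z_j$ is at most $h^{2p-2j}\|K_j\|_\psi^2/(2\lambda W)$, and a standard normal variable exceeds $\sqrt{2\lambda}$ in modulus with probability at most $e^{-\lambda}$. Hence
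$$\mathsf P\{|Z_j-M^{(j)}(x)|>c_jh^{p-j}\}\le e^{-\lambda},\qquad j=0,1.\tag{6}$$
If $x$ depends on earlier data, this holds conditionally on them.

## 3 Asymptotically minimal sample size

From now on the errors $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables. A *procedure* makes a fixed number of measurements and then reports arbitrary estimates. Each $X_i\in\mathbf R$ may depend on the past and on independent randomization.

Fix $0<s^-<s^+$ and $r\in\{0,1\}$, and assume $p>r+1$. Let $\mathcal M_r$ be the class of $M\in F$ such that $s^-\le M^{(r+1)}\le s^+$ on $\mathbf R$ and the zero $\theta$ of $M^{(r)}$ lies in $[-1,1]$. Put $\beta=M^{(r+1)}(\theta)$. We consider two problems, each with two errors.

| Problem | $D_0$ | $D_1$ |
|---|---|---|
| $r=0$: root and slope | $\beta\lvert\hat\theta-\theta\rvert$ | $\lvert\hat\beta-\beta\rvert$ |
| $r=1$: minimum value and minimum point | $\lvert\hat\mu-M(\theta)\rvert$ | $\beta\lvert\hat\theta-\theta\rvert$ |

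The factor $\beta$ makes the answer independent of $s^\pm$. Let $n_{01}$ be the least sample size for which some procedure has
$$\sup_{M\in\mathcal M_r}\mathsf P_M\{D_0>\varepsilon_0\ \text{or}\ D_1>\varepsilon_1\}\le\alpha.$$
Define $n_j$ in the same way, keeping only the requirement on $D_j$. Procedures may depend on $p,\sigma,s^\pm,\varepsilon_0,\varepsilon_1,\alpha$.

**Theorem 1.** *Let $r\in\{0,1\}$ and $p>r+1$. Let $\varepsilon_0,\varepsilon_1,\alpha\to0$ in any manner, and put $\lambda=\ln(1/\alpha)$. Then*
$$n_{01}\sim2\sigma^2\lambda\,N(\varepsilon_0,\varepsilon_1),\qquad n_j\sim2\sigma^2\lambda\,N_j(\varepsilon_j),\quad j=0,1.\tag{7}$$

*Proof.* First let $\varepsilon_j=c_jh^{p-j}$, with $(c_0,c_1)=(a,b)$ fixed and $h\to0$. Put $m=2\sigma^2\lambda h^{-2p}$.

*1) Upper bound.* Take $W>N(a,b)$ and the kernels of Lemma 1. Put
$$\lambda'=\ln(5/\alpha),\qquad \delta=h^{p-r}\ln(1/h),\qquad q=1-\frac{s^-}{2s^+},\qquad\gamma=\min(1,p-r-1).$$
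The function $M^{(r+1)}$ is Hölder of order $\gamma$, uniformly over $\mathcal M_r$. This is the definition of $F$ if $p\le r+2$. Otherwise it follows from (F2), applied to $M^{(r+1)}$ with index $p-r-1$. All estimates below are uniform over $\mathcal M_r$.

Let $J$ be the first integer with $q^J\le\delta$, and let $x_0=0$. For $k<J$, run a series $(x_k,h_k,\lambda'+J-k)$ with $c_rh_k^{p-r}=s^-q^k/2$, and set
$$x_{k+1}=x_k-Z_r/s^+.$$
By (6), all these $Z_r$ have their stated accuracy except on an event of probability at most $e^{-\lambda'}$. Outside that event,
$$|x_{k+1}-\theta|\le\Big(1-\frac{s^-}{s^+}\Big)|x_k-\theta|+\frac{s^-}{2s^+}q^k.$$
Induction gives $|x_k-\theta|\le q^k$, so $|x_J-\theta|\le\delta$.

Next estimate $M^{(r)}$ to accuracy $\delta$ at $x_J$ and at $x_J+\sqrt\delta$, by two series with parameter $\lambda'$. Let $\tilde\beta$ be the difference quotient, projected onto $[s^-,s^+]$. Except with further probability $2e^{-\lambda'}$, we have $\tilde\beta=\beta+O(\delta^{\gamma/2})$. The number of measurements so far is
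$$O\Big(\sum_{k\le J}(\lambda'+J-k)\,q^{-2pk/(p-r)}\Big)=O\big(\lambda'\delta^{-2p/(p-r)}\big)=o(m).$$

Finally run the series $(x_J,h,\lambda')$, which takes $(W+o(1))m$ measurements. Report $\hat\theta=x_J-Z_r/\tilde\beta$, together with $\hat\beta=Z_1$ if $r=0$ or $\hat\mu=Z_0$ if $r=1$. We have
$$M^{(r)}(x_J)=\big(\beta+O(\delta^\gamma)\big)(x_J-\theta).$$
So, outside an event of total probability at most $5e^{-\lambda'}=\alpha$,
$$D_r\le(1+o(1))\varepsilon_r+O(\delta^{1+\gamma/2})=(1+o(1))\varepsilon_r.$$
Outside the same event, the other error is at most $\varepsilon_1+O(\delta^\gamma)$ if $r=0$, and at most $\varepsilon_0+O(\delta^2)$ if $r=1$. These remainders are negligible, because $p\gamma>p-1$ in the first case and $2(p-1)>p$ in the second.

Running the procedure with $(1-\eta)h$ in place of $h$ removes the factors $1+o(1)$ from the errors. Letting $\eta\downarrow0$ and $W\downarrow N(a,b)$ gives $\limsup n_{01}/m\le N(a,b)$.

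*2) Lower bound.* Fix $s\in(s^-,s^+)$, and let $\mathsf P_0$ correspond to $M_0(x)=sx^{r+1}/(r+1)!$. Consider procedures with $n=O(m)$ measurements that meet the requirement on $D_j$. Put
$$T(\varphi)=\frac1m\sum_{i\le n}\varphi(X_i/h)^2.$$
We claim that, for every bounded $\varphi\in F$ with $\varphi^{(j)}(0)>c_j$ and every $\eta>0$,
$$\mathsf P_0\{T(\varphi)>1-2\eta\}\to1.\tag{8}$$

By (F2), the functions $M_\pm=M_0\pm h^p\varphi(\cdot/h)$ belong to $\mathcal M_r$ for small $h$, and $\theta_\pm=O(h^{p-r})=o(h)$. Consequently
$$\beta_\pm\to s,\qquad s\theta_\pm=\mp h^{p-r}\big(\varphi^{(r)}(0)+o(1)\big).$$
If $r=0$, then also $\beta_\pm=s\pm h^{p-1}(\varphi'(0)+o(1))$. If $r=1$, then $M_\pm(\theta_\pm)=\pm h^p(\varphi(0)+o(1))$. For small $h$, therefore, no reported estimate satisfies $D_j\le\varepsilon_j$ for both $M_+$ and $M_-$. So there is an event $A$ with $\mathsf P_+(A)\le\alpha$ and $\mathsf P_-(A^c)\le\alpha$.

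The likelihood ratios are
$$\frac{d\mathsf P_\pm}{d\mathsf P_0}=e^{\pm U-\lambda T(\varphi)},\qquad U=\frac{h^p}{\sigma^2}\sum_{i\le n}\varphi(X_i/h)\big(Y_i-M_0(X_i)\big).$$
Under $\mathsf P_0$, the sum $U$ is a martingale with $\mathsf E_0U^2=2\lambda\mathsf E_0T(\varphi)=O(\lambda)$. Thus $\mathsf P_0\{|U|>\eta\lambda\}\to0$.

On the event $B=\{T(\varphi)\le1-2\eta,\ |U|\le\eta\lambda\}$, both ratios are at least $e^{-(1-\eta)\lambda}$. Splitting $B$ along $A$ gives
$$\mathsf P_0(B)\le2\alpha e^{(1-\eta)\lambda}=2e^{-\eta\lambda}\to0.$$
This proves (8).

Now let $(u,v,f,g)$ be admissible for $(a',b')$, where $a'>a$ and $b'>b$. On every sample path, $uT(f)+vT(g)\le n/m$. Apply (8) to $f$ and $g$, and use the continuity of $N$. This gives $\liminf n_{01}/m\ge N(a,b)$. Taking $v=0$ or $u=0$ gives $\liminf n_j/m\ge N_j(c_j)$.

*3) General errors.* We have $n_1\le n_{01}$ and $N(a,b)\le a^{-2}+N_1(b)$ for every $a$. Letting $a\to\infty$ proves (7) for $n_1$, and the same argument works for $n_0$.

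For $n_{01}$, pass to a subsequence on which $N_0(\varepsilon_0)/N_1(\varepsilon_1)$ has a limit in $[0,\infty]$. If the limit is finite and positive, (7) follows from the case already treated, by monotonicity in $\varepsilon_0,\varepsilon_1$ and continuity of $N$. If it is $0$, put $\varepsilon_1=h^{p-1}$. Then eventually $\varepsilon_0\ge ah^p$ for each fixed $a$, so the preceding argument gives $n_{01}\sim n_1$, while $N\sim N_1$ by (3). The limit $\infty$ is symmetric. ∎

## 4 Additivity of the sample sizes

For integers $k\ge1$ put
$$C_k(x)+iS_k(x)=\frac4\pi\sum_{j\in\mathbf Z}\frac{e^{i(4j+1)x}}{(4j+1)^{k+1}},\qquad A_k=C_k(0),\qquad A_0=1.\tag{9}$$
The functions $C_k$ and $S_k=C_k(\cdot-\pi/2)$ are Euler splines. Their $k$-th derivatives equal $\pm1$ almost everywhere, and $S_{k+1}'=C_k$. The function $C_k$ is even, decreases strictly from $A_k$ to $-A_k$ on $[0,\pi]$, and vanishes at $\pi/2$.

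The $A_k$ are the Favard constants: $A_1=\pi/2$, $A_2=\pi^2/8$, and all are at most $\pi/2$. They exceed $4/\pi$ for odd $k$ and are less than $4/\pi$ for even $k$.

We use Kolmogorov's inequality and the following standard consequence of his comparison theorem [15], [19]. *Let $f^{(k-1)}$ be Lipschitz with constant 1, and let $\|f\|\le\nu^{-k}A_k$ with $\nu>0$. Then:*

- **(K1)** $\|f^{(j)}\|\le\nu^{j-k}A_{k-j}$ for $1\le j\le k$.
- **(K2)** If $f(0)=\nu^{-k}A_k$, then $f(x)\ge\nu^{-k}C_k(\nu x)$ for $|x|\le\pi/\nu$.

For integer $p$, (K1) and the example $g=S_p$ give $N_1(A_{p-1})=A_p^{-2}$.

**Theorem 2.** *For every real $p>1$ there is $\rho_p\in(0,\infty)$ such that*
$$N=N_0+N_1\quad\text{if and only if}\quad N_0\ge\rho_pN_1.$$
*Hence, under the conditions of Theorem 1, if $n_0/n_1\to\rho\in(0,\infty)$, then $n_{01}\sim n_0+n_1$ exactly when $\rho\ge\rho_p$. Moreover:*

*1) If $p\ge3$ is odd, then $\rho_p=1$. For $N_0\le N_1$,*
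$$N\ge N_0+N_1(N_0/N_1)^{1/p}.\tag{10}$$
*For all ratios, $N\ge(1-p^{-1}\ln p)(N_0+N_1)$.*

*2) If $p$ is even, then*
$$\rho_p\ge\Big(\frac{A_{p-1}^2}{A_pA_{p-2}}\Big)^p>1,\tag{11}$$
*and $\rho_p=1+O(p^23^{-p})$ as $p\to\infty$ through even values.*

*Proof. Existence of the threshold.* Fix $b$. Admissible quadruples have $u\le N_0$ and $v\le N_1$. So, by (F1), $N=N_0+N_1$ holds exactly when there are $f,g\in F$ with
$$f(0)=a,\qquad g'(0)=b,\qquad (f/a)^2+N_1g^2\le1.\tag{12}$$
The set of such $a$ is closed in $(0,\infty)$, because $N$ is continuous. With each point it contains all smaller ones, since $f$ may be scaled down.

The set is nonempty. Take $g$ of least norm and replace it by its odd part. By (F2), $N_1g(x)^2\le\min(1,Cx^2)$ for some $C$. Choose a smooth compactly supported $\chi$ with $\chi(0)=1$ and $\chi(x)^2\le(1-Cx^2)_+$. Then $f=a\chi$ satisfies (12) for small $a$.

The set is bounded. Otherwise, along a sequence $a\to\infty$, the functions $f/a\in a^{-1}F$ would converge to a bounded polynomial, necessarily the constant $1$. The corresponding functions $g$ would converge to zero with their derivatives along a subsequence, contradicting $g'(0)=b$.

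So the set is an interval $(0,a_*]$. By scaling, $\rho_p=N_0(a_*)/N_1(b)$ does not depend on $b$.

*Lower bounds for integer $p$.* Take $b=A_{p-1}$ and write $a=\nu^{-p}A_p$. Then $N_1=A_p^{-2}$ and $N_0/N_1=\nu^{2p}$. Suppose (12) holds.

Since $\|g\|\le A_p$, (K1) gives $\|g'\|=g'(0)=A_{p-1}$. By (K2) applied to $g'$,
$$g(\pi/2)-g(-\pi/2)\ge\int_{-\pi/2}^{\pi/2}C_{p-1}(x)\,dx=2A_p.$$
Thus $g(\pi/2)=A_p$, and (12) forces $f(\pi/2)=0$. On the other hand, $\|f\|=f(0)=\nu^{-p}A_p$. If $\nu<1$, then (K2) gives $f(\pi/2)\ge\nu^{-p}C_p(\nu\pi/2)>0$. Therefore $\nu\ge1$, and $\rho_p\ge1$.

Also $f'(0)=0$ and $g(0)=0$. By (K1),
$$\frac{f(x)}a\ge1-\frac{\nu^2A_{p-2}}{2A_p}x^2,\qquad N_1g(x)^2=\frac{A_{p-1}^2}{A_p^2}x^2+o(x^2).$$
Substituting in (12) and letting $x\to0$ gives $\nu^2\ge A_{p-1}^2/(A_pA_{p-2})$. For even $p$ this proves (11).

*Odd $p$.* All coefficients in (9) are positive, so
$$C_p^2+S_p^2\le A_p^2.$$
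For $\nu\le1$, take $f=\nu^{-p}C_p(\nu\,\cdot)$ and $g=\nu^{-1}S_p(\nu\,\cdot)$. These are admissible with $u=N_0$ and $v=\nu^2N_1$, which proves (10). The case $\nu=1$ gives $\rho_p=1$.

For $\rho=N_0/N_1\le1$, relations (3) and (10) give
$$N_0+N_1-N\le N_1\min(\rho,\,1-\rho^{1/p})\le N_1\,p^{-1}\ln p.$$
The last step follows by considering $\rho\le1/p$ and $\rho>1/p$ separately.

*Large even $p$.* Put $e_j=(4j+1)^{-p-1}$. From (9) and $|\sin kx|\le|k||\sin x|$,
$$C_p^2+S_p^2-A_p^2=-\frac{32}{\pi^2}\sum_{j\ne k}e_je_k\sin^2 2(j-k)x\le O(3^{-p})\sin^2x\cos^2x.$$
Since $|\cos kx|\le|k||\cos x|$ for odd $k$, we have $|C_p(x)|\ge|\cos x|$ for large $p$. Hence
$$C_p^2+S_p^2\le A_p^2+\tau C_p^2\sin^2x$$
with a constant $0<\tau=O(3^{-p})$.

Put $w(x)=1-\tau p^2\sin^2(x/p)$. For large $p$ we have $0\le w\le1$, so $w^2\le w\le1-\tau\sin^2x$. Therefore $(wC_p)^2+S_p^2\le A_p^2$. By Leibniz's formula,
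$$\|(wC_p)^{(p)}\|\le1+\tau p^2\sum_{j=1}^p\binom pj\Big(\frac2p\Big)^jA_j\le1+2e^2\tau p^2=:\Lambda.$$
So $f=wC_p/\Lambda$ and $g=S_p$ satisfy (12) with $a=A_p/\Lambda$. This gives $\rho_p\le\Lambda^2$. ∎

Strictly above the threshold, every optimal design is forced to leave a full root experiment essentially unperturbed.

**Corollary.** *In Theorem 1 let $\varepsilon_j=c_jh^{p-j}$, where $(c_0,c_1)=(a,b)$ is fixed and $N_0(a)>\rho_pN_1(b)$. Consider procedures that meet both requirements with $(1+o(1))n_{01}$ measurements. Then, under $M_0(x)=sx^{r+1}/(r+1)!$ with $s\in(s^-,s^+)$, and for every $d>0$, at least $(1-o_{\mathsf P}(1))n_0$ design points satisfy $|X_i-\theta|\le dh$.*

*Proof.* Here $\theta=0$. Since $a<a_*$, (12) has a solution with $f\in(a/a_*)F$. By (F2), the function $\tilde f=f\cdot\big(1-\eta x^2/(1+x^2)\big)$ lies in $F$ for some $\eta\in(0,1)$.

For $1<k\le2$ write $\varphi_k=k^p\varphi(\cdot/k)$. By (8), $T(\tilde f_k)$ and $T(g_k)$ are at least $1-o_{\mathsf P}(1)$. By (12),
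$$N_0T(f_k)+N_1T(g_k)\le k^{2p}(N_0+N_1)+o(1).$$
Hence $T(f_k)-T(\tilde f_k)\le O(k-1)+o_{\mathsf P}(1)$.

We have $f_k^2\ge\tilde f_k^2$ everywhere. For $|x|>d$, also $f_k^2-\tilde f_k^2\ge cf_k^2$, with $c>0$ independent of $k$. So the points with $|X_i|\le dh$ contribute at least $1-O(k-1)-o_{\mathsf P}(1)$ to $T(f_k)$. Each contributes at most $k^{2p}/(mN_0)$, and $mN_0\sim n_0$. Let $k\downarrow1$. ∎

## 5 Regression with a Lipschitz derivative

For $p=2$ the root problem can be solved for all ratios. Put $t=a/b^2$. Then
$$N(a,b)=b^{-4}N(t,1),\qquad N_1(1)=4,\qquad N_0/N_1=1/(4t^2).$$

**Theorem 3.** *Let $p=2$ and $t_*=(3-\sqrt5)/2$. Then*
$$N(t,1)=\begin{cases}4+t^{-2},&0<t\le1/4,\\[2pt] \dfrac{4(5-2z)}{1+2z-z^2},&1/4\le t\le t_*,\\[6pt] (t-t^2/2)^{-2},&t_*\le t\le1,\\[2pt] 4,&t\ge1,\end{cases}\tag{13}$$
*where $z=\frac12\big(1+2t-\sqrt{(1-2t)(5-2t)}\big)$ in the second line. In particular $\rho_2=4$, and $N=N_1$ exactly when $N_0\le N_1/4$.*

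*Proof.* Put $f_0(x)=t-x^2/2$ and $g_0(x)=x-x^2/2$. In the first, third and fourth ranges set $z=0$, $z=t$ and $z=1$, respectively.

In the second range,
$$t=\frac{1+z-z^2}{2(2-z)},\qquad t-z=\frac{1-3z+z^2}{2(2-z)},$$
and $z$ increases from $0$ to $t_*$. With $\Delta=1+2z-z^2$ we have there
$$f_0(z)=\frac{(1-z)\Delta}{2(2-z)},\qquad 1-4g_0(z)^2=(1-z)^2\Delta.\tag{14}$$
In all ranges $0\le z\le\min(t,1)$. Hence $f_0(z)\ge g_0(z)\ge0$ and $f_0(z)>0$.

*1) Upper bound.* For an admissible quadruple, Taylor's formula gives
$$\tfrac12\big(f(z)+f(-z)\big)\ge f_0(z),\qquad \tfrac12\big(g(z)-g(-z)\big)\ge g_0(z).$$
Thus $uf_0(z)^2+vg_0(z)^2\le1$. Since $v\le4$,
$$u+v\le\frac1{f_0(z)^2}+4\Big(1-\frac{g_0(z)^2}{f_0(z)^2}\Big).\tag{15}$$
In each range the right side equals (13).

*2) Lower bound.* Let $1/4<t<1$. In the second range take $u=4(2-z)^2/\Delta$ and $v=4$. In the third take $u=(1-t)/f_0(t)^2$ and $v=t/f_0(t)^2$. Then $u+v$ equals (13). Also $v\le4$, which in the third range is the inequality $(t-1)(t^2-3t+1)\ge0$.

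Put $H=uf_0^2+vg_0^2$. Then $H'=2xR$, where
$$R(x)=v(1-x/2)(1-x)-uf_0(x)$$
is convex. Substitution, using (14), gives $H(z)=1$ and $R(z)=0$. Moreover, $R'(z)$ equals $-2(1-z)(3-z)/\Delta$ in the second range and $-v/2$ in the third. So $R\ge0$ and $H\le1$ on $[0,z]$. On this interval take $(f,g)=(f_0,g_0)$.

Beyond $z$ we move along the boundary of the ellipse $uf^2+vg^2=1$:
$$f=u^{-1/2}y\sqrt{2-y^2},\qquad g=v^{-1/2}(1-y^2),\qquad y=y_0-\omega(x-z).$$
We continue up to the point $x_1$ where $y=0$. The constants $y_0\in(0,1)$ and $\omega>0$ are determined by
$$1-y_0^2=\sqrt v\,g_0(z),\qquad 2\omega y_0=\sqrt v\,(1-z).$$
These conditions match $g$ and $g'$ at $z$. Since $H(z)=1$, $H'(z)=0$ and $f_0(z)>0$, the values of $f$ and $f'$ also match.

It remains to bound the second derivatives on $[z,x_1]$. Since $v\le4$ and $g_0(z)=\frac12-\frac12(1-z)^2$,
$$|g''|=\frac{(1-z)^2}{2\,(v^{-1/2}-g_0(z))}\le1.$$
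Next, $|f''|=2u^{-1/2}\omega^2y(3-y^2)(2-y^2)^{-3/2}$ increases with $y\in[0,1]$, so it is largest at $x=z$. Using $f'(z)=-z$, we find
$$|f''(z+)|=\frac{z\,\omega y_0(3-y_0^2)}{(1-y_0^2)(2-y_0^2)}=\frac{1-z}{2-z}\cdot\frac{3-y_0^2}{2-y_0^2}\le\frac12\cdot2=1.$$

Finally, $f'(0)=g(0)=0$ and $f(x_1)=g'(x_1)=0$. Extend $f$ evenly about $0$ and oddly about $x_1$. Extend $g$ oddly about $0$ and evenly about $x_1$. The resulting periodic functions are admissible with $u,v$.

This proves (13) for $1/4<t<1$, and by continuity at the endpoints. At $t=1/4$ we get $N=20=N_0+N_1$, so Theorem 2 gives the first line. The fourth follows from $N\ge N_1$. Together with (11), this gives $\rho_2=4$. The last assertion follows because (13) exceeds $4$ for $t<1$. ∎

The proof also gives optimal perturbation laws. Spread the two terms of (15) evenly over $\{\pm z\}$ and $\{\pm1\}$, respectively, and divide by $N$. This law satisfies (5) with $W=N$. As $t$ passes through the four ranges, its support is
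$$\{0,\pm1\},\qquad\{\pm z,\pm1\},\qquad\{\pm t\},\qquad\{\pm1\}.$$
For example, when $n_0\sim n_1$ and $p=2$, the best common design saves one ninth of the measurements. For $p=3$ it saves nothing to first order.

## 6 Mean square errors of adaptive algorithms

The conflict between the two aims is not confined to small failure probabilities.

**Theorem 4.** *Let $r\in\{0,1\}$, $p>r+1$ and $\eta\in(0,1]$. For all sufficiently large $n$, every procedure with $n$ measurements and*
$$\sup_{\mathcal M_r}\mathsf E D_0^2\le(1+\eta)\frac{\sigma^2}n$$
*satisfies*
$$\sup_{\mathcal M_r}\mathsf E D_1^2\ge10^{-4}\Big(\frac{\sigma^2}{\eta n}\Big)^{(p-1)/p}.\tag{16}$$
*In particular, if $n\sup\mathsf ED_0^2\to\sigma^2$, then $n^{(p-1)/p}\sup\mathsf ED_1^2\to\infty$.*

*Proof.* Define $h$ by $h^{2p}=\sigma^2/(\eta n)$. With $M_0$ as before, put
$$M_{t,\tau}(x)=M_0(x)+h^p\big(t\cos(x/h)+\tau\sin(x/h)\big),\qquad|t|,|\tau|\le1/4.$$
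For large $n$ these functions lie in $\mathcal M_r$, and $\beta\to s$ uniformly.

First take $\tau=0$. The Fisher information about $t$ is
$$\frac{h^{2p}}{\sigma^2}\mathsf E_t\sum_i\cos^2(X_i/h)=\frac1\eta-J(t),\qquad J(t)=\frac{h^{2p}}{\sigma^2}\mathsf E_t\sum_i\sin^2(X_i/h).$$
If $r=0$, put $V(t)=-s\theta h^{-p}$, which solves $V=t\cos(h^{p-1}V/s)$. If $r=1$, put $V(t)=h^{-p}M_{t,0}(\theta)=t$. In both cases $V'\to1$ uniformly, and the procedure estimates $V$ with mean square error at most $\eta(1+\eta)+o(1)$.

For a prior density $w$ vanishing at the ends of its interval, the van Trees inequality [20] bounds the Bayes risk below by
$$\frac{(\int V'w)^2}{\int Iw+\int (w')^2/w},$$
where $I$ is the Fisher information. Take $w(t)=4\cos^2(2\pi t)$ on $[-1/4,1/4]$, for which $\int(w')^2/w=16\pi^2$. We obtain
$$\int Jw\le\frac1\eta-\frac1{\eta(1+\eta)}+16\pi^2+o(1)<160.$$

Choose $t$ with $J(t)\le160$, and compare $\tau=0$ with $\tau=1/20$. The Kullback–Leibler divergence of the first law from the second is $J(t)/800\le1/5$. By Pinsker's inequality, the total variation distance is less than $1/2$.

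The corresponding values of $\beta$ (if $r=0$) or of $s\theta$ (if $r=1$) differ by $d=(1/20+o(1))h^{p-1}$. Under one of the two laws, the error in this quantity is at least $d/2$ with probability at least $1/4$. Hence $\sup\mathsf ED_1^2\ge(1+o(1))h^{2p-2}/6400$, which implies (16). ∎

Note that for $l=1$ and symmetric $\psi$ the kernel $K_0$ of [7] equals $1$. Theorem 2 of [7] then states the efficient limit variance for the root together with the normalization $n^{(p-1)/(2p)}$ for the slope, for a fixed function with Taylor remainder $o(|x|^p)$. By Theorem 4, no algorithm has both properties in mean square uniformly over $\mathcal M_0$.
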